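# Approximating Set Functions by Janossy Pooling of Minimal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janossy pooling builds a permutation invariant function of $n$ points in $\mathbb R^d$ by summing a feature vector over all $k$-tuples of points and decoding the sum. How many features are needed for such networks to approximate every continuous invariant function uniformly? For $k=1$, the Deep Sets architecture, the answer is known to be of order $nd$. We show that it is of order $nd$ for every fixed $k$ and all $n>k$. With fewer than $(n-k)d/(2^{k+1}-2)$ features, there is a target on which no network does better than a constant. Larger tuples nevertheless help. On clouds of distinct points we construct universal networks with at most $12nd/k+6$ features, which for large $k$ is far fewer than the number of coordinates in the cloud.

## 1. Introduction

Many inputs in machine learning come with no preferred order. Examples include the points of a scanned surface, the atoms of a molecule, and the objects in a scene. A standard way to make a neural net ignore order is to compute features of small parts of the input and add them up. Deep Sets [Z+] sums features of single points, and relation networks [S+] sum features of pairs. The $k$-ary Janossy pooling of Murphy-Srinivasan-Rao-Ribeiro [M+] sums features of $k$-tuples.

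Everything that the later layers know about the input passes through the pooled vector, whose length is called the *embedding dimension*. If $k$ equals the number $n$ of points, one feature suffices, since it can be the target function itself. One might therefore hope that pooling over pairs or triples already permits a much shorter vector than pooling over single points. We determine, up to a factor depending only on $k$, the least embedding dimension at which $k$-ary pooling is universal.

For points on a line and $k=1$, Zaheer et al. [Z+] showed that about $n$ features suffice. Wagstaff-Fuchs-Engelcke-Osborne-Posner [W+] used the Borsuk-Ulam theorem to show that the minimum is exactly $n$, and they left the corresponding question for Janossy pooling open. For points in $\mathbb R^d$, Amir-Gortler-Avni-Ravina-Dym [A+] constructed a continuous sum of $2nd+1$ features that is injective on multisets of size $n$. This many features therefore suffice for every $k$. Recently, Syed-Nambiar-Siegel [SNS] proved lower bounds for $d>1$ and for $k>1$. Their bound for $k=1$ has the optimal order $nd$, and their bounds for $k\ge2$ were the first non-trivial ones. To our knowledge, the order of growth was not known for any $k\geq 2$.

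We now fix notation. A *cloud* is a tuple $X=(x_1,\dots,x_n)$ of points in $[0,1]^d$, and a function of clouds is *invariant* if it does not depend on the order of the points. A $k$-ary Janossy net of embedding dimension $m\ge1$ computes $\rho\circ\Phi$, where
$$\Phi(X)=\sum_{i_1,\dots,i_k\ \text{distinct}}\varphi(x_{i_1},\dots,x_{i_k})\tag{1}$$
and $\varphi:([0,1]^d)^k\to\mathbb R^m$ and $\rho:\mathbb R^m\to\mathbb R$ are continuous. Both maps may depend on the target and on the accuracy.

Let $m_{\min}(d,n,k)$ be the least $m$ for which every continuous invariant real-valued function of clouds is a uniform limit of such nets. Let $m^\circ_{\min}(d,n,k)$ be the least $m$ for which this is true on each of the compact sets
$$K_\delta=\{X:\ \|x_i-x_j\|_\infty\ge\delta\ \text{ for all } i\ne j\},\qquad \delta>0.$$
The first number concerns multisets and the second concerns sets of distinct points. By [A+],
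$$m^\circ_{\min}(d,n,k)\le m_{\min}(d,n,k)\le 2nd+1.\tag{2}$$

**Theorem 1.** *For all $d\ge1$ and $1\le k<n$,*
$$\frac{(n-k)d}{2^{k+1}-2}\ \le\ m^\circ_{\min}(d,n,k)\ \le\ \frac{12nd}{k}+6.$$

Since $n-k\ge n/(k+1)$, Theorem 1 and (2) give
$$m_{\min}(d,n,k)=\Theta_k(nd)\qquad\text{and}\qquad m^\circ_{\min}(d,n,k)=\Theta_k(nd),$$
uniformly over $d\ge1$ and $n>k$.

The upper bound is proved in §2. When $k\ge13$ and $n$ is large, it is less than the $(n-1)d$ features that Deep Sets needs on distinct points (see §4). The pooled vector then has too few coordinates to identify the cloud. In our construction it identifies a rounding of the cloud away from some thin walls, and on the walls it reports the value of the target instead.

The lower bound is proved in §3. We give two explicit disjoint compact families of clouds that no map (1) of small embedding dimension can keep apart. As a result, there is a target with values in $[-1,1]$ on which every net has error at least $1$.

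When points may coincide and $n$ is large compared with $d$, the exponential loss in $k$ can be replaced by a polynomial one. We prove this in §4.

**Theorem 2.** *For all $d\ge1$ and $1\le k<n$,*
$$m_{\min}(d,n,k)\ \ge\ \max\left\{\frac n{2k},\ \frac{2d\,(n-\sqrt{2nd}\,)}{k(k+1)}\right\}.$$

Two comments on the scope of these results are in order. First, the proof in §3 uses neither the continuity of $\rho$ nor the fact that all tuples share the same $\varphi$. The lower bound in Theorem 1 therefore survives positional encodings. Up to a factor of two, it also survives any number of successive rounds of pooling (Remark 1). Second, we do not determine the optimal dependence on $k$. In particular, we do not know whether $O(nd/k)$ features suffice when points may coincide.

## 2. Proof of the Upper Bound in Theorem 1

We will use two definitions. The first applies to clouds in any cube.

**Definition 1.** A function of clouds has *arity at most $j$* if it is a finite sum of constants and functions of the form (1), each with tuples of some length at most $j$.

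A function of arity at most $k\le n$ has the form (1), as one sees by adding dummy arguments and rescaling. Applying a fixed continuous map to every point does not increase arity. The product of functions of arities at most $j$ and $j'$ has arity at most $j+j'$: expand it and group the terms according to which indices coincide.

**Definition 2.** A map $\Phi$ *$\varepsilon$-determines* $f$ on $K$ if $X,Y\in K$ and $\Phi(X)=\Phi(Y)$ imply $|f(X)-f(Y)|<\varepsilon$.

The upper bound rests on two propositions. The first supplies the decoder.

**Proposition 3.** *Let $K$ be compact, and let $f:K\to\mathbb R$ and $\Phi:K\to\mathbb R^m$ be continuous. Suppose that $\Phi$ $\varepsilon$-determines $f$. Then so does every map sufficiently close to $\Phi$ in the uniform norm. Moreover, $|f-\rho\circ\Phi|<\varepsilon$ on $K$ for some continuous $\rho:\mathbb R^m\to\mathbb R$.*

The second is the main step. For integers $s\ge1$ and $b\ge0$, let $\mathcal S(s,b)$ be the compact set of clouds in $[0,s]^d$ such that

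- the points are at pairwise $\ell^\infty$ distance at least $2$, and
- at most $b$ of the $nd$ coordinates are not integers.

**Proposition 4.** *Let $F$ be a continuous invariant function of clouds in $[0,s]^d$ such that $|F(X)-F(Y)|<\varepsilon$ whenever $\|X-Y\|_\infty\le2$. Then some $\mathbb R^5$-valued map $\Theta$ of arity at most $2b+1$ $\varepsilon$-determines $F$ on $\mathcal S(s,b)$.*

The point is that the number of features does not grow with $b$. We deduce the upper bound using shifted grids, a device that goes back to Kolmogorov [Ko].

Fix a continuous invariant $f$ and $\varepsilon,\delta>0$. Put
$$b=\left\lfloor\frac{k-1}2\right\rfloor,\qquad Q=\left\lfloor\frac{nd}{b+1}\right\rfloor+1\le\frac{2nd}k+1.$$
Take an integer $s\ge4/\delta$ so large that $F(X)=f(X/s)$ satisfies the hypothesis of Proposition 4, and let $\Theta$ be the resulting map.

Choose disjoint closed intervals $J_1,\dots,J_Q\subset(0,1)$ of positive length. Let $r_j:[0,1]\to[0,1]$ be continuous, equal to $0$ to the left of $J_j$, and equal to $1$ to its right. Let $\beta_j:[0,1]\to[0,1]$ be continuous and equal to $1$ on $J_j$, with the supports of the $\beta_j$ disjoint and contained in $(0,1)$. Writing $\{\cdot\}$ for the fractional part, define the continuous functions
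$$\pi_j(\xi)=\lfloor s\xi\rfloor+r_j(\{s\xi\}),\qquad c_j(X)=\sum_\xi\beta_j(\{s\xi\}),$$
where the sum runs over the $nd$ coordinates of $X$. We apply $\pi_j$ to clouds coordinatewise, so that $\|\pi_jX-sX\|_\infty\le1$. Our encoder is
$$\Phi(X)=\big(c_j(X),\ \Theta(\pi_jX)\big)_{j=1}^Q\in\mathbb R^{6Q}.$$
Its arity is at most $2b+1\le k$.

Suppose that $X,Y\in K_\delta$ and $\Phi(X)=\Phi(Y)$. Since $\sum_jc_j\le nd<Q(b+1)$, there is a $j$ with $c_j(X)=c_j(Y)<b+1$. Each coordinate $\xi$ with $\pi_j(\xi)\notin\mathbb Z$ contributes $1$ to $c_j$. Hence $\pi_jX$ and $\pi_jY$ each have at most $b$ non-integer coordinates. Within each of these clouds the points are at distance at least $s\delta-2\ge2$, so both lie in $\mathcal S(s,b)$. Therefore
$$|f(X)-f(Y)|\le|F(sX)-F(\pi_jX)|+|F(\pi_jX)-F(\pi_jY)|+|F(\pi_jY)-F(sY)|<3\varepsilon.$$
By Proposition 3, a net of embedding dimension $6Q\le12nd/k+6$ approximates $f$ to within $3\varepsilon$ on $K_\delta$. It remains to prove the two propositions.

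### 2.1. Proof of Proposition 3

The pairs $(X,Y)$ with $|f(X)-f(Y)|\ge\varepsilon$ form a compact set on which $\Phi(X)\ne\Phi(Y)$. Hence there is an $\eta>0$ such that
$$\|\Phi(X)-\Phi(Y)\|<\eta\quad\Longrightarrow\quad|f(X)-f(Y)|<\varepsilon.$$
Every map within $\eta/3$ of $\Phi$ thus $\varepsilon$-determines $f$.

Next, cover $\Phi(K)$ by finitely many open balls of radius $\eta$ with centers $\Phi(X_l)$. Choose continuous functions $\chi_l\ge0$, supported in these balls, that sum to $1$ on $\Phi(K)$. Then $\rho=\sum_lf(X_l)\chi_l$ is the required decoder. $\square$

### 2.2. Proof of Proposition 4

We begin with a discrete statement: a step function of an integer is close to a ratio of low degree polynomials in its binary digits. The proof combines two known ideas, the rank argument for decision trees [Bl] and the use of rapidly growing weights to simulate a decision list [Be].

**Lemma 5.** *Suppose that $\{0,\dots,2^R-1\}$ is partitioned into at most $2^j$ intervals, and that an $\mathbb R^3$-valued function $\Gamma$ is constant on each of them. For every $\eta>0$ there are a real polynomial $w$ and an $\mathbb R^3$-valued polynomial $P$, both of degree at most $j$ in the binary digits $z_0,\dots,z_{R-1}$, such that*
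$$\|P-w\Gamma\|<\eta w\qquad\text{on }\{0,\dots,2^R-1\}.$$

*Proof.* We use induction on $R$, for all $j$ at once. If $R=0$ or $j=0$, then $\Gamma$ is constant and we take $(w,P)=(1,\Gamma)$.

Otherwise, the digit $z_{R-1}$ splits the domain into two halves. At most one of the intervals meets both, so one half meets at most $2^{j-1}$ intervals. Let $\chi\in\{z_{R-1},1-z_{R-1}\}$ be the indicator of that half. By induction there are a solution $(w',P')$ of degree at most $j-1$ on $\{\chi=1\}$ and a solution $(w'',P'')$ of degree at most $j$ on $\{\chi=0\}$. Set
$$(w,P)=(w'',P'')+\Lambda\chi\cdot(w',P'),\qquad \Lambda>0.$$
The inequality holds on $\{\chi=0\}$. On the finite set $\{\chi=1\}$ we have
$$\|P-w\Gamma\|-\eta w\le\big(\|P''-w''\Gamma\|-\eta w''\big)+\Lambda\big(\|P'-w'\Gamma\|-\eta w'\big),$$
which is negative for large $\Lambda$. $\square$

Write $\mathcal S=\mathcal S(s,b)$. We will construct a continuous map that $\varepsilon$-determines $F$ on $\mathcal S$ and then use Lemma 5 to reduce its arity.

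*Step 1: a rounding rule.* List the lattice points of $[0,s]^d$ as $v_0,\dots,v_{R-1}$. Give each set $V$ of lattice points the code
$$\kappa(V)=\sum_{v_i\in V}2^i.$$
Choose a continuous $\psi:[0,s]^d\to\mathbb R$ with $\psi(v_i)=2^i$, and let $t(X)=\sum_l\psi(x_l)$.

Round the coordinates of $X\in\mathcal S$ independently at random, sending $\xi$ to the integer $a$ with probability $\max(0,1-|\xi-a|)$. Each coordinate moves by less than $1$, so the $n$ rounded points are distinct. For each set $V$ of lattice points, let $\lambda_V(X)$ be the probability that the rounded points form $V$. This is a continuous function of $X$. Assign to $V$ the score
$$\lambda_V(X)\exp\big(\kappa(V)^2\big).$$
Let $\mu_1(X)\ge\mu_2(X)$ be the two largest scores, counted with multiplicity. They are continuous, and $\mu_1>0$. Put
$$\theta=\min\{1,\ 2(1-\mu_2/\mu_1)\}.$$
On the open set $\{\theta>0\}$, the set $V(X)$ of highest score is unique and locally constant. Hence
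$$g(X)=\Big(\theta(X),\ \ \theta(X)\big(\kappa(V(X))-t(X)\big),\ \ \big(1-\theta(X)\big)F(X)\Big)$$
is a continuous invariant map $\mathcal S\to\mathbb R^3$, where the middle entry is $0$ when $\theta=0$.

The map $(t,g)$ $\varepsilon$-determines $F$. Indeed, suppose that it takes the same value at $X$ and $Y$. If the common value of $\theta$ is zero, then $F(X)=F(Y)$. If it is positive, then $V(X)=V(Y)$. In that case some reordering of $Y$ is within distance $2$ of $X$, and so $|F(X)-F(Y)|<\varepsilon$.

It now suffices to find, for every $\eta>0$, a real-valued $w$ and an $\mathbb R^3$-valued $P$, both of arity at most $2b+1$, such that
$$\|P-wg\|<\eta w\tag{3}$$
on $\mathcal S$. For then $w>0$ and $P/w$ is within $\eta$ of $g$. By Proposition 3, the map $(t,P/w)$ $\varepsilon$-determines $F$ when $\eta$ is small, and hence so does $\Theta=(t,w,P)$.

*Step 2: freezing the non-lattice points.* Split the points of $X\in\mathcal S$ into the set $Z(X)$ of lattice points and the set $U(X)$ of remaining points. Note that $|U(X)|\le b$. Fix a possible value $U$, and consider the class
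$$C_U=\{X\in\mathcal S:\ U(X)=U\}.$$
On $C_U$, the map $g$ depends only on the integer $\tau=\kappa(Z(X))$. We claim that it is the restriction of a step function of $\tau$ with fewer than $2^{b+1}$ steps.

For $X\in C_U$, the sets of positive score are the disjoint unions $W\cup Z(X)$, where $W$ is one of the at most $2^b$ roundings of $U$. If $\lambda_W$ is the probability of that rounding, the score of $W\cup Z(X)$ is $\exp(\tau^2+\ell_W(\tau))$, where
$$\ell_W(\tau)=2\kappa(W)\,\tau+\kappa(W)^2+\log\lambda_W.$$
These affine functions depend only on $U$, and their slopes are distinct even integers. Their maximum, viewed as a function on $\mathbb R$, has at most $2^b-1$ breakpoints. Call an integer *exceptional* if it is at distance less than $1/2$ from a breakpoint. There are at most $2^b-1$ exceptional integers.

If $\tau$ is not exceptional, a single $\ell_W$ is maximal throughout $[\tau-\frac12,\tau+\frac12]$. Since slopes differ by at least $2$, it exceeds every other $\ell_{W'}$ at $\tau$ by at least $1$. Thus $\mu_2/\mu_1\le1/e$, so $\theta=1$ and
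$$g(X)=\Big(1,\ \ \kappa(W)-\sum_{x\in U}\psi(x),\ \ 0\Big).$$
The non-exceptional integers therefore form at most $2^b$ intervals on each of which $g$ is constant wherever it is defined. Adding the exceptional integers as singletons proves the claim.

On $C_U$, the $i$-th binary digit of $\tau$ equals $\sum_l\psi_i(x_l)$, where $\psi_i$ is any continuous function that is $1$ at $v_i$ and vanishes on $U$ and at all other lattice points. This sum has arity at most $1$. Lemma 5 therefore gives $w_U$ and $P_U$, of arity at most $b+1$, that satisfy (3) on $C_U$. By continuity they satisfy it on an open subset $O_U\supseteq C_U$ of $\mathcal S$.

*Step 3: gluing.* We finish with a localization argument of Stone-Weierstrass type (compare [Bi]). Let $\mathcal A$ be the algebra of functions on $\mathcal S$ generated by the constants and the sums $\sum_l\chi(x_l)$, where $\chi$ is continuous and vanishes at every lattice point.

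Every element of $\mathcal A$ agrees on $\mathcal S$ with a function of arity at most $b$. To see this, expand a product of generators. A term involving more than $b$ distinct indices involves a lattice point and so vanishes. Also, the elements of $\mathcal A$ are constant on each class, and they separate different classes.

For each $X\in\mathcal S\setminus O_U$, some element of $\mathcal A$ thus vanishes on $C_U$ but not at $X$. By compactness, a finite sum of squares of such elements, suitably scaled, gives an $e_U\in\mathcal A$ that vanishes on $C_U$ and is at least $1$ outside $O_U$. Let
$$\alpha_U=\max(0,1-e_U).$$
This function is positive on $C_U$ and zero outside $O_U$. By the Weierstrass theorem, it is a uniform limit of elements of $\mathcal A$.

Finitely many of the open sets $\{\alpha_U>0\}$ cover $\mathcal S$. Summing over these $U$, set
$$(w,P)=\sum_U\alpha_U\cdot(w_U,P_U).$$
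The triangle inequality gives (3) on all of $\mathcal S$. Since (3) is strict and $\mathcal S$ is compact, it still holds when each $\alpha_U$ is replaced by a sufficiently close element of $\mathcal A$. The resulting $w$ and $P$ agree on $\mathcal S$ with functions of arity at most $b+(b+1)$, as required. $\square$

## 3. Proof of the Lower Bound in Theorem 1

Suppose that $A$ and $B$ are disjoint non-empty compact sets of clouds, each closed under reordering. The function
$$f(X)=\frac{\operatorname{dist}(X,B)-\operatorname{dist}(X,A)}{\operatorname{dist}(X,B)+\operatorname{dist}(X,A)}\tag{4}$$
is continuous and invariant, takes values in $[-1,1]$, and equals $1$ on $A$ and $-1$ on $B$. If $\Phi(A)\cap\Phi(B)\ne\emptyset$, then $\rho\circ\Phi$ has error at least $1$ on $A\cup B$, whatever $\rho$ may be.

Fix $m\ge1$ with
$$(2^{k+1}-2)\,m<(n-k)d.\tag{5}$$
We will construct $A,B\subseteq K_{1/(2n)}$ such that $\Phi(A)\cap\Phi(B)\neq\emptyset$ for every $\mathbb R^m$-valued map $\Phi$ of the form (1).

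Put $D_i=2^{i-1}m$ for $1\le i\le k$, and let
$$\mathcal P=S^{D_1}\times\dots\times S^{D_k}.$$
The group $G=\{\pm1\}^k$ acts on $\mathcal P$ by changing the signs of the factors. We need a Borsuk-Ulam theorem for this action. It is a standard computation of the kind used in [FH, MVZ], and we include the proof.

**Lemma 6.** *Every continuous map $\Psi:\mathcal P\to\mathbb R^m$ is constant on some orbit of $G$.*

*Proof.* For non-empty $T\subseteq\{1,\dots,k\}$, write $\sigma_T=\prod_{i\in T}\sigma_i$ and
$$\Psi_T(p)=\sum_{\sigma\in G}\sigma_T\,\Psi(\sigma p).$$
By Fourier inversion on $G$, it suffices to find a common zero of these maps.

The quotient $\mathcal P/G=\prod_i\mathbb{RP}^{D_i}$ has mod $2$ cohomology ring
$$\mathbb F_2[\omega_1,\dots,\omega_k]\big/\big(\omega_1^{D_1+1},\dots,\omega_k^{D_k+1}\big),$$
where $\omega_i$ is the first Stiefel-Whitney class of the tautological line bundle $\mathcal L_i$ of the $i$-th factor. Since $\Psi_T(\sigma p)=\sigma_T\Psi_T(p)$, each coordinate of $\Psi_T$ is a section of $\bigotimes_{i\in T}\mathcal L_i$. Together, the $\Psi_T$ form a section of a vector bundle whose top Stiefel-Whitney class is
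$$\prod_{T\ne\emptyset}\Big(\sum_{i\in T}\omega_i\Big)^m.$$
In the lexicographic order with $\omega_k>\dots>\omega_1$, the leading term of this polynomial is
$$\prod_{T\neq\emptyset}\omega_{\max T}^m=\prod_{i=1}^k\omega_i^{D_i}.$$
This monomial is not in the monomial ideal above, so the class is non-zero. Every section of a bundle with non-zero top Stiefel-Whitney class has a zero [MS, §4]. $\square$

Regard $S^D$ as the unit sphere in the space of real univariate polynomials of degree at most $D$, and set
$$D_0=D_1+\dots+D_k=(2^k-1)m.$$
As in Hopf's construction of non-singular bilinear maps [Ho], we use the fact that a product of non-zero polynomials is non-zero. It shows that
$$p_0(p)=\frac{p_1p_2\cdots p_k}{\|p_1p_2\cdots p_k\|}\in S^{D_0}$$
is a continuous function of $p=(p_1,\dots,p_k)\in\mathcal P$. It satisfies
$$p_0(\sigma p)=\sigma_1\cdots\sigma_k\,p_0(p).\tag{6}$$

Next we store $k+1$ polynomials in one cloud. For $0\le i\le k$, let $n_i=\lfloor D_i/d\rfloor+1$, so that $n_id\ge D_i+1$. By (5),
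$$n_0+\dots+n_k\le k+1+\frac{2D_0}d<n+1.$$
We may therefore choose disjoint blocks $I_0,\dots,I_k\subseteq\{1,\dots,n\}$ with $|I_i|=n_i$. Start from the cloud of anchor points
$$a_l=\frac{2l-1}{2n}(1,\dots,1),\qquad l=1,\dots,n.$$
Given $y=(y_0,\dots,y_k)\in S^{D_0}\times\mathcal P$, add the coefficients of $y_i/(4n)$ to the first $D_i+1$ coordinates of block $I_i$, for each $i$. Call the resulting cloud $X(y)$.

The $l$-th point of $X(y)$ lies in the closed $\ell^\infty$ ball of radius $1/(4n)$ around $a_l$. Hence $X(y)\in K_{1/(2n)}$, and $y$ can be recovered from any reordering of $X(y)$. Define
$$X_\pm(p)=X(\pm p_0(p),\,p_1,\dots,p_k),\qquad p\in\mathcal P.$$
Let $A$ and $B$ consist of all reorderings of the clouds $X_+(p)$ and $X_-(p)$, respectively. These sets are compact, and they are disjoint because $p_0(p)\ne0$.

Now let $\Phi$ be any $\mathbb R^m$-valued map of the form (1). Each of its summands reads only $k$ points and so misses at least one of the $k+1$ blocks. This is the situation exploited in number-on-the-forehead lower bounds [BNS]. Changing the sign of the polynomial in a missed block does not change the summand. Consequently,
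$$\sum_{\sigma_0,\dots,\sigma_k\in\{\pm1\}}\sigma_0\sigma_1\cdots\sigma_k\ \Phi\big(X(\sigma_0y_0,\dots,\sigma_ky_k)\big)=0$$
for every $y$. Take $y=(p_0(p),p)$. By (6), the clouds that appear with sign $+1$ are exactly the $X_+(\sigma p)$ with $\sigma\in G$. Those that appear with sign $-1$ are the $X_-(\sigma p)$. Therefore
$$\sum_{\sigma\in G}\Phi\big(X_+(\sigma p)\big)=\sum_{\sigma\in G}\Phi\big(X_-(\sigma p)\big).\tag{7}$$

In other words, the continuous map
$$\Psi(p)=\Phi(X_+(p))-\Phi(X_-(p))$$
sums to zero over every orbit. By Lemma 6 it is constant on some orbit, so it vanishes there. This gives a point of $\Phi(A)\cap\Phi(B)$. Hence every net of embedding dimension $m$ has error at least $1$ on $K_{1/(2n)}$ for the target (4). $\square$

**Remark 1.** The argument extends to several rounds of pooling. Let $H=(H_1,\dots,H_J)$ have total dimension $m$, where
$$H_j(X)=\sum_{i_1,\dots,i_k\ \text{distinct}}\varphi_j\big(x_{i_1},\dots,x_{i_k};\,H_1(X),\dots,H_{j-1}(X)\big)$$
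and the $\varphi_j$ are continuous. Suppose that (5) holds with $2m$ in place of $m$, and carry out the construction above for $2m$.

Let $h(p)$ be the average of $H(X_+(\sigma p))$ over $\sigma\in G$. Substituting $h(p)$ for the earlier outputs in each $\varphi_j$ gives a map $\Phi^p$ of the form (1), with $\Phi^{\sigma p}=\Phi^p$. Apply Lemma 6 to
$$p\mapsto\big(\Phi^p(X_+(p)),\ \Phi^p(X_-(p))\big)\in\mathbb R^{2m}.$$
Together with (7), this yields a $p$ for which $\Phi^p$ takes a single value on all the clouds $X_\pm(\sigma p)$.

Suppose that $H_i=h_i(p)$ on these clouds for all $i<j$. Then $H_j=\Phi_j^p$ on them, so $H_j$ is constant there and equals its average $h_j(p)$. By induction, $H(X_+(p))=H(X_-(p))$. Universality therefore requires at least $(n-k)d/(2^{k+2}-4)$ pooled features in total, however many rounds are used.

## 4. Proof of Theorem 2

We prove that for all integers $q\ge1$ and $1\le L<n$,
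$$\binom{q+k-1}{q}\,m_{\min}(d,n,k)\ \ge\ N:=\min\left\{(n-L)d,\ \binom{L+q}{q}\right\}.\tag{8}$$
As in [W+], the Borsuk-Ulam theorem will produce two clouds with the same encoding. The additional ingredient is that $\Phi$ is a low degree polynomial in the multiplicities of repeated points.

For $u\in S^{N-1}$, let $U(u)$ be the tuple obtained by adding $u/(4n)$ to the first $N$ coordinates of $(a_1,\dots,a_{n-L})$. Choose $q+1$ distinct locations within $\ell^\infty$ distance $1/(4n)$ of $a_n$. There are $\binom{L+q}q$ multisets of size $L$ supported on these locations. Pick $N$ of them, say $Z_1,\dots,Z_N$.

Let $A$ consist of all reorderings of the clouds $(U(u),Z_j)$ with $1\le j\le N$ and $u_j\ge N^{-1/2}$. Define $B$ in the same way with $u_j\le-N^{-1/2}$. Any reordering of such a cloud determines $u$ and $j$, so $A$ and $B$ are disjoint compact sets.

Suppose that $\binom{q+k-1}qm\le N-1$, and let $\Phi$ be an $\mathbb R^m$-valued map of the form (1). For a multiset $Z$ of size $L$ with multiplicities $h_0,\dots,h_q$ at the chosen locations, consider
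$$\Psi(u,Z)=\Phi(U(u),Z)-\Phi(U(-u),Z).$$
The summands that read only points of $Z$ cancel. Each remaining summand reads at most $k-1$ points of $Z$. The number of ordered choices of $l$ distinct indices of $Z$ at prescribed locations is a product of falling factorials in $h_0,\dots,h_q$, of total degree $l$.

Substituting $h_0=L-h_1-\dots-h_q$, we see that $\Psi(u,Z)$ is a polynomial of degree at most $k-1$ in $h_1,\dots,h_q$. Its $\binom{q+k-1}q$ coefficients are continuous odd maps $S^{N-1}\to\mathbb R^m$. By the Borsuk-Ulam theorem, they have a common zero $u$. Thus $\Psi(u,Z_j)=0$ for every $j$.

Some $j$ has $|u_j|\ge N^{-1/2}$. For that $j$, one of the clouds $(U(\pm u),Z_j)$ lies in $A$ and the other lies in $B$. Hence $\Phi(A)\cap\Phi(B)\ne\emptyset$, and the target (4) cannot be approximated. This proves (8).

Taking $q=1$ and $L=\lfloor n/2\rfloor$ gives $k\,m_{\min}\ge n/2$, which is the first bound in Theorem 2. The second bound is trivial unless $\sqrt{2nd}<n$. In that case take $q=2$ and $L=\lfloor\sqrt{2nd}\rfloor$. Then $\binom{L+2}2>(L+1)^2/2>nd$, and (8) gives
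$$\frac{k(k+1)}2\,m_{\min}\ \ge\ (n-L)d\ \ge\ d\,(n-\sqrt{2nd}\,).\qquad\square$$

When $L=1$, all the clouds in this proof lie in $K_{1/(2n)}$. Taking $k=1$ and $q$ large therefore gives $m^\circ_{\min}(d,n,1)\ge(n-1)d$. This recovers the order known from [SNS] and justifies the comparison with Deep Sets in §1.
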